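# Are Covariance Models Identifiable?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariance models (CMs) are the stochastic context-free grammars used to describe RNA families. They extend profile hidden Markov models (HMMs) by adding a consensus secondary structure. When a CM is trained on unaligned sequences, the structure, the parameters and the alignment are all inferred together. We ask whether the distribution of the sequences determines them. We consider global CMs with positive transition probabilities, a common insertion distribution, and hairpin loops of at least three columns.

Among models whose gap costs are not linear, the distribution determines the number of columns, the consensus emission probabilities, and every covarying base pair. For models with at least three columns, explicit further conditions on the emissions ensure that it also determines the joint law of a sequence and its alignment. These conditions hold almost everywhere when the alphabet has at least four letters. In that setting, the parameters are generically identifiable if and only if no branch of the guide tree consists of one unpaired column between two bifurcations. Finally, among finite mixtures of models satisfying these conditions, with no self-loop probability shared between components, the distribution determines the number of components and their weights, structures and alignment laws. There is no bound on the number of components.

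**KEYWORDS:** covariance models, profile hidden Markov models, statistical identifiability, RNA secondary structure, mixture models

## 1 INTRODUCTION

Covariance models were introduced by Eddy and Durbin [6] (see also [18]), and they underlie the Infernal software [12] and the Rfam database [10]. Like a profile HMM [4, 11], a CM has consensus columns that can be matched or deleted, with insertions between them. In addition, some columns form base pairs, whose letters are emitted jointly.

If the alignment is given, the base pairs can be found by looking for dependent columns. But aligning RNA sequences well usually requires knowing the base pairs. Methods that start from unaligned sequences therefore alternate between the two tasks [6, 20]. Any such method can be statistically consistent only if its target is *identifiable*, that is, determined by the distribution of the unaligned sequences.

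The closest earlier work is that of Pattabiraman and Warnow [15] (journal version [16]). In [15] they characterized identifiability for profile HMMs without deletion states, and showed that the standard profile HMM with one match state is not identifiable. They left open what can be identified when the number of match states is unknown. Generic identifiability is known for unrestricted HMMs and for mixtures of boundedly many product distributions [1, 17], but these theorems do not cover silent states and tied emissions. Identifiability of some small families of grammars is studied in [9]. We know of no identifiability theorem for CMs.

We prove four results.

1. **Structure (Theorem 2.2).** Among CMs whose consensus gap costs are not linear, the number of columns, the consensus emissions and the covarying pairs are identifiable. Under a condition on the emissions instead, the structure is identifiable whatever the transitions.
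2. **Alignments (Theorem 2.5).** Among CMs that satisfy explicit regularity conditions, the joint law of a sequence and its alignment is identifiable. This holds even when the parameters are not identifiable.
3. **Parameters (Theorem 2.6 and Corollary 2.7).** For regular CMs with nondegenerate transitions, we list all the equivalent models with informative emissions. For at least four letters and three columns, the only generic obstruction is a copy of the one-state model of [15] between two bifurcations. A suitable ordering of the bifurcations avoids it.
4. **Ensembles (Theorem 2.8).** Mixtures of any finite number of regular CMs can be resolved into their components, provided that different components share no self-loop probability. This includes mixtures of profile HMMs, which are used for clustering [11] and are the generative counterpart of the ensembles of [14].

In [15], a model without deletions is read off from its shortest sequences. That is impossible when deletions are allowed. We instead continue certain generating functions to infinity. There an insertion contributes a bounded factor and each matched letter contributes a growing one, so the paths without deletions dominate. Generating functions of positional statistics are familiar from trace reconstruction [2, 3, 13], and the idea of separating mixture components through their transforms goes back to Teicher [19].

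## 2 RESULTS

### 2.1 Preliminary material and notation

We use the architecture of [5], with the redundant insertion state at the end of each hairpin loop removed. The alphabet is $\Sigma$, and $[n]=\{1,\dots,n\}$.

**Structures.** A *structure* on the columns $[n]$ is a set of disjoint, noncrossing *base pairs* $(i,j)$ with $j-i\ge 4$. A *node* is a base pair or an unpaired column. For $0\le g\le n$, *gap* $g$ lies between columns $g$ and $g+1$.

**The guide tree.** The nodes are arranged in *branches*. A branch starts from an interval of columns and repeatedly removes a node, using the first rule that applies:

1. If the leftmost column is unpaired, remove it.
2. If the rightmost column is unpaired, remove it.
3. If these two columns are paired with each other, remove both.

The branch ends when the interval is empty or no rule applies. In the latter case there is a *bifurcation*. The interval is cut immediately after one of its outermost pairs other than the last, and a *left branch* and a *right branch* start from the two pieces. The *root branch* starts from $[n]$. We fix an arbitrary rule for choosing the cuts, so that the structure determines the tree.

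A branch with nodes $v_1,\dots,v_m$ has *steps* $0,\dots,m$. Step $h$ joins $v_h$ to $v_{h+1}$, where $v_0$ and $v_{m+1}$ denote the start and end of the branch. Every gap is owned by exactly one step:

- Step $0$ owns gaps $0$ and $n$ in the root branch, the gap at the cut in a right branch, and no gap in a left branch.
- For $h\ge1$, step $h$ owns the gaps separating $v_h$ from the remaining interval. There are two after a pair and one after an unpaired column, or none if the remaining interval is empty.

If there are no base pairs, we give gap $n$ to the last step instead. The model is then exactly the standard profile HMM of [4, 15].

**States and emissions.** A node has one state for each subset of its columns that may be deleted. The *consensus state*, written $*$, deletes nothing, and the state $D$ deletes everything. The start and end of a branch each have a single silent state, also written $*$.

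An undeleted unpaired column $i$ emits from a distribution $e_i$. A pair $(i,j)$ in its consensus state emits from a joint distribution $e_{ij}$. If a paired column $i$ is present and its partner is deleted, it emits from a separate distribution $e_i$. A pair *covaries* if $e_{ij}$ is not a product distribution.

Each gap $g$ has one insertion state, with self-loop probability $r_g$. All insertion states emit from the same *background* distribution $q$.

**Transitions.** Within a step, each source state leads to each target state and to each insertion state of the step. An insertion state leads to itself and to each target state. If there are two insertion states, the left one also leads to the right one. All these transitions have positive probability. The branches run independently, and the output consists of the letters in the gaps and columns, read from left to right. Its distribution is denoted by $p$.

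Give gap $g$ a variable $z_g$ that counts its letters, and put $Z_g=z_g/(1-r_gz_g)$. The generating function $T_{st}$ of the paths through a step from state $s$ to state $t$ is

$$a_{st},\qquad a_{st}+b_sc_tZ,\qquad\text{or}\qquad a_{st}+b_sc_tZ+\tilde b_s\tilde c_t\tilde Z+b_s\rho\,\tilde c_tZ\tilde Z, \tag{1}$$

according as the step owns zero, one or two gaps. Here $a_{st}$, $b_s$ and $c_t$ are the probabilities of $s\to t$, $s\to I$ and $I\to t$, where $I$ is the insertion state. Tildes refer to the right insertion state, and $\rho$ is the probability of passing from the left one to the right one. We call the $T_{st}$ the *entries* of the step.

At infinity, $Z_g$ takes the value $-1/r_g$. We call the model **affine** if $T_{st}(\infty)\ne0$ for every entry, where all variables are set to $\infty$. With one gap, the insertion lengths $0,1,2,\dots$ have weights $a_{st},\,b_sc_t,\,b_sc_tr,\dots$. So $T_{st}(\infty)=0$ says that these weights are geometric, or in other words that the gap cost is linear.

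**Alignments.** Choosing a state at every node amounts to choosing the set $B\subseteq[n]$ of deleted columns. Let $V=\mathbb R^\Sigma$ and $m=n-|B|$. Let $E_B\in V^{\otimes m}$ be the law of the letters in the remaining columns. Let $G_B(z_0,\dots,z_n)$ be the product of the corresponding entries over all steps.

*Merging* means setting $z_{j-1}=z_j$ for every $j\in B$. It turns $G_B$ into a function $\bar G_B(y_0,\dots,y_m)$, which counts the inserted letters before, between and after the matched letters. We write

$$E=E_\emptyset,\qquad G=G_\emptyset,\qquad \kappa=G(\infty,\dots,\infty),$$

and call $E$ the *consensus law*. An affine model has $\kappa\neq0$.

The *alignment* of an output sequence specifies which letters are matched, and to which columns. It does not order insertions relative to adjacent deletions; compare the trace semantics of [8]. The joint law of the sequence and its alignment is the *alignment law*. It is determined by $q$ and the tensors $E_B\otimes\bar G_B$.

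At most $n$ letters of any output are matched. Hence the expected letter frequencies, given that the length is $\ell$, tend to $q$ as $\ell\to\infty$. Two models whose probabilities are proportional on all long sequences therefore have the same background. We use this without further comment.

**Centering.** For $v\in V$, put $|v|=\sum_a v_a$ and $v^\circ=v-|v|q$. Thus $q^\circ=0$, and $v^\circ$ lies in the space $V_0$ of vectors with sum zero.

For a tensor $H$ with $m$ factors from $V$ and a set $J\subseteq[m]$, let $H^J$ be obtained by centering the factors in $J$ and summing out the others. The tensors $H^J$ together determine $H$. We write $H^\circ=H^{[m]}$. If $|J|=k$, let $d(J)=(d_0,\dots,d_k)$ count the elements of $[m]\setminus J$ before, between and after the elements of $J$.

For a function $f:\Sigma^*\to\mathbb R$, let $f_\ell\in V^{\otimes\ell}$ be its restriction to length $\ell$, and define the power series

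$$F_k[f](y_0,\dots,y_k)=\sum_{\ell}\ \sum_{J\subseteq[\ell],\,|J|=k} f_\ell^J\,y^{d(J)}. \tag{2}$$

Let $\mathcal B$ be the ring of rational functions of one variable that are finite at $0$ and at $\infty$. A *term of size $m$* is an element $H$ of $V^{\otimes m}\otimes\mathcal B^{\otimes(m+1)}$. It defines a function $\pi H$ on $\Sigma^*$: expand $H$ as a power series, and read $y_i^d$ as $d$ background letters inserted after the $i$th letter. In this notation,

$$p=\sum_B\pi(E_B\otimes\bar G_B).$$

Since $q^\circ=0$ and $|q|=1$, every term of size $m$ satisfies

$$F_k[\pi H]=\sum_{J\subseteq[m],\,|J|=k}y^{d(J)}\cdot H^J\big|_{\,y_{i-1}=y_i\text{ for } i\notin J}, \tag{3}$$

where the variables of $H^J$ are renumbered $y_0,\dots,y_k$ after the identifications. Finally, let $H\langle J\rangle$ denote $H^J$ with $y_{i-1}=y_i=\infty$ for every $i\notin J$.

**Lemma 2.1.** *Let $f=\pi H_0+\dots+\pi H_m$, where $H_i$ is a term of size $i$, and let $J\subseteq[m]$. If $f=0$, then $H_m\langle J\rangle=0$. If $f$ has finite support, then $H_m\langle J\rangle$ is constant in its remaining variables.*

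*Proof.* A rational function that is finite at $0$ is uniquely the sum of an element of $\mathcal B$ and a polynomial without constant term. Let $\Lambda_0$ extract the first summand. For $d\ge1$, let $\Lambda_d$ extract the coefficient of $y^d$ in the second. For $b\in\mathcal B$ and $d\ge1$,

$$\Lambda_0b=b,\qquad \Lambda_d(y^db)=b(\infty),\qquad \Lambda_d(y^eb)=0\quad(0\le e<d).$$

Let $k=|J|$ and $d=d(J)$, and apply $\Lambda_{d_0}\otimes\dots\otimes\Lambda_{d_k}$ to $F_k[f]$. By (3), a summand coming from $H_{m'}$ and a set $J'$ survives only if $d(J')\ge d$ in every coordinate. The coordinates of $d(J')$ sum to $m'-k$, and those of $d$ sum to $m-k$. So only $m'=m$ and $J'=J$ survives, and the result is $H_m\langle J\rangle$.

This proves the first statement. If $f$ has finite support, then $F_k[f]$ is a polynomial, and the operator sends polynomials to constants. □

### 2.2 The consensus structure

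We call a CM **informative** if $e_i\ne q$ for every unpaired column and the matrix $e_{ij}^\circ$ has rank at least two for every pair. The first requirement is the condition in [15, Theorem 2.1]. For an example of the second, the uniform distribution on the four Watson–Crick pairs gives rank three when $q$ is uniform.

We write $P_B=E_B^\circ$ and $P=P_\emptyset$. Primes always refer to a second model.

**Theorem 2.2.** *Suppose two CMs, with any structures and any numbers of columns, have the same distribution.*

*(a) If $\kappa\ne0$ and $\kappa'\ne0$, they have the same number of columns, the same consensus law, and the same covarying pairs.*

*(b) If both are informative, they have the same number of columns and the same structure.*

*Proof.* (a) If $n>n'$, Lemma 2.1 applied to $p-p'$ with $J=\emptyset$ gives $\kappa=0$. By symmetry, $n=n'$.

Now apply the lemma with an arbitrary $J$, and send the remaining variables to infinity. This gives $\kappa E^J=\kappa'E'^J$ for all $J$, so $\kappa E=\kappa'E'$. Both $E$ and $E'$ have total mass one, so $E=E'$. Under $E$, two columns are dependent exactly when they form a covarying pair.

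(b) The tensor $P$ is the product of the centered emissions of the nodes, so $P\ne0$, and likewise $P'\ne0$. Lemma 2.1 with $J=[\max(n,n')]$ shows that $n=n'$ and $P\otimes G=P'\otimes G'$. Hence $P$ and $P'$ are proportional.

Apply a linear functional to every position of $P$ except $i$ and $j$. If $(i,j)$ is a pair, suitable functionals leave a nonzero multiple of $e_{ij}^\circ$. Otherwise they always leave a matrix of rank at most one. So the line spanned by $P$ determines the structure. □

Part (a) places no condition on the emissions. For the standard profile HMM, it shows that the number of match states and all their emissions are identifiable among models with $\kappa\ne0$, even if some match states emit the background. When $n=1$, the condition $\kappa\ne0$ is exactly the pair of inequalities $\alpha_1\alpha_7\ne\alpha_3\alpha_5$ and $\alpha_2\ne\alpha_6$ in [15, Theorem 2.3].

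The condition cannot simply be dropped. Put $\psi(z)=(1-r)/(1-rz)$, and fix small nonzero vectors $\delta_j\in V_0$. Consider the profile HMM whose last step has entries $\psi$, and whose step into column $j$ has, for every source state $s$,

$$T_{s*}=\mu_j\psi(z),\qquad T_{sD}=\left(\tfrac12+(\tfrac12-\mu_j)z\right)\psi(z),\qquad e_j=q+\delta_j/\mu_j.$$

This is a valid model for all $\mu_j\in[\frac14,\frac12]$. Independently for each $j$, it produces a geometric run of background letters, followed by nothing with probability $\frac12$, or by the letter $a$ with probability $\frac12q_a+\delta_j(a)$. The distribution therefore does not depend on the $\mu_j$, although the emissions and the alignment law do.

### 2.3 Alignments

Call a nonempty set of columns *local* if it lies in one node, or in two consecutive nodes of a branch. For each column $j$, define a subspace $W_j\subseteq V_0^{\otimes(n-1)}$ as follows. If $j$ is unpaired, $W_j$ is spanned by $P_{\{j\}}$. If $j$ is paired with $i$, then $W_j$ consists of the tensors obtained from $P_{\{j\}}$ by replacing the factor $e_i^\circ$ with an arbitrary vector of $V_0$.

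A CM is **regular** if $n\ge3$, it is affine and informative, $e_i\neq q$ also holds for the paired columns, and:

- **(R1)** The sum $W_1+\dots+W_n$ is direct.
- **(R2)** For each $k\in\{2,3,4\}$, the tensors $P_B$ with $B$ local and $|B|=k$ are linearly independent.

Conditions (R1) and (R2) concern only the emissions. The only condition on the transitions is that they be affine, so different steps may share their transition probabilities.

**Lemma 2.3.** *If $|\Sigma|\ge4$, then for every structure with $n\geq3$, almost all parameter values are regular.*

*Proof.* Only (R1) and (R2) need an argument. Each follows from the nonvanishing of a minor that is polynomial in the $e_i^\circ$ and $e_{ij}^\circ$. For fixed $q$, centering maps the affine hulls of the emission simplices onto $V_0$ and $V_0\otimes V_0$. So it suffices to find one choice of centered vectors and matrices for which the relevant spanning tensors are independent.

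Take a basis of $V_0$ beginning with $f_0,f_1,f_2$. Put $e_i^\circ=f_i$ and $e_{ij}^\circ=f_i\otimes f_j$, with subscripts modulo $3$. Then $P_B$ is the basis tensor indexed by the word of residues of the undeleted columns.

Prepend the residue of $0$ to this word, and append that of $n+1$. Successive differences then give the lengths of the deleted runs modulo $3$. Three consecutive columns belong to three different nodes, so a local set has no run longer than two. The word therefore determines the local set, which proves (R2).

The space $W_j$ is spanned by basis tensors whose words differ from that of $P_{\{j\}}$ at most at the position of the partner of $j$. That position is at least $j+3$ or at most $j-4$. For $j<j'$, the words of $P_{\{j\}}$ and $P_{\{j'\}}$ differ at positions $j,\dots,j'-1$. If $j'-j\ge3$, two changes cannot remove all these differences. If $j'-j\le2$, neither change can be at position $j$. So $W_j$ and $W_{j'}$ use disjoint sets of basis tensors, which proves (R1). □

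**Lemma 2.4.** *Let $n\ge3$, and let $S$ be the set of columns of one node or of two consecutive nodes. There is a step that owns at least one gap, joins no node in $S$, and owns no gap bordering a column of $S$.*

*Proof.* If there are no pairs, use the first or the last step. Otherwise let $(i,j)$ be a pair enclosing no other pair. The step from column $i+2$ to column $i+3$ works unless $S$ contains one of these columns. In that case $S$ lies strictly between $i$ and $j$, and step $0$ of the root branch works. □

We call such a step a *spectator*. For $B\subseteq S$, its entry $T_{**}$ is a nonconstant factor of $\bar G_B$, and its variables occur in no other factor. We will repeatedly use the following observation: **a constant function with a spectator factor is zero.**

The next theorem allows finitely many exceptional sequences. We will need this for ensembles.

**Theorem 2.5.** *Let $\mathcal M$ be a regular CM, and let $\mathcal M'$ be any informative CM. Suppose $w,w'>0$ and $wp(x)=w'p'(x)$ for all but finitely many sequences $x$. Then $w=w'$, and the two models have the same structure, emission probabilities and alignment law.*

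In particular, the two models give every sequence the same posterior distribution on alignments.

*Proof.* Every application of Lemma 2.1 below is to $wp-w'p'$.

*Part 1: the structure.* The functions $P\otimes G$ and $P'\otimes G'$ are nonconstant. So the lemma, with $J$ the full set, shows that $n=n'$ and that $wP\otimes G-w'P'\otimes G'$ is constant. Comparing the coefficients of $z_0$ gives $P'=\lambda P$ with $\lambda\ne0$. As in Theorem 2.2(b), the structures agree. The centered emission of each node $v$ in $\mathcal M'$ is then $\lambda_v$ times that in $\mathcal M$, where $\prod_v\lambda_v=\lambda$.

We now know that $wG-w'\lambda G'$ is constant. Write $G=AC$ and $G'=A'C'$, where $A$ and $A'$ come from step $0$ of the root branch. Extracting the coefficient of the monomial $z_0$ in the variables of that step shows that $C'$ is proportional to $C$. So the constant equals the nonconstant function $C$ times a function of other variables, and must be zero. Hence

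$$wG=w'\lambda G'. \tag{4}$$

Different steps have disjoint variables, so $T'_{**}$ is proportional to $T_{**}$ in every step. In particular, spectator factors can be taken to be common to the two models.

Put

$$\Delta_B=wE_B\otimes\bar G_B-w'E'_B\otimes\bar G'_B.$$

We prove that $\Delta_B=0$ by induction on $|B|$. Once this is known for $|B|<k$, Lemma 2.1 applies with top term $\sum_{|B|=k}\Delta_B$.

*Part 2: no deletions.* By (4), $\Delta_\emptyset=w(E-\lambda^{-1}E')\otimes G$. Let $J$ omit some or all of the columns of a single node $v$. Setting the adjacent variables of $G$ to infinity leaves a function that has a spectator factor. This function is nonzero because $\kappa\ne0$. The lemma therefore gives

$$E^J=\lambda^{-1}E'^J.$$

When $J$ omits all of $v$, we have $E'^J=(\lambda/\lambda_v)E^J\ne0$, so $\lambda_v=1$. This holds for every $v$, and so $\lambda=1$. When $J$ omits one column of a pair, we find that the marginals of the other column agree. A probability matrix is determined by its centered version and its two marginals. Hence $E=E'$ and $\Delta_\emptyset=0$.

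*Part 3: one deletion.* The lemma shows that $\sum_j\Delta_{\{j\}}^\circ$ is constant. The coefficients of its $j$th summand lie in $W_j$. By (R1), each summand is constant, and since it has a spectator factor, it is zero. If $j$ is unpaired, this already gives $\Delta_{\{j\}}=0$.

If $j$ is paired with $i$, it gives

$$w\,e_i^\circ\otimes\bar G_{\{j\}}=w'\,e_i'^\circ\otimes\bar G'_{\{j\}}.$$

The left side is nonzero, so $w'\bar G'_{\{j\}}=\theta_jw\bar G_{\{j\}}$ and $e_i^\circ=\theta_je_i'^\circ$ for some scalar $\theta_j$. Consequently

$$\Delta_{\{j\}}=(1-\theta_j)\,w\,\hat E_j\otimes\bar G_{\{j\}}, \tag{5}$$

where $\hat E_j$ is $E_{\{j\}}$ with the factor $e_i$ replaced by $q$.

This factor $q$ is at position $i$ if $i<j$, and at position $i-1$ if $i>j$. These positions are distinct for distinct $j$. Otherwise the left column of a pair would immediately precede the right column of a pair, which requires either a crossing or a pair of adjacent columns.

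Apply the lemma with $J$ omitting only the position belonging to $j$. All the other terms (5) vanish because $q^\circ=0$. What remains of $\bar G_{\{j\}}$ is nonzero, since $\mathcal M$ is affine, and it has a spectator factor. Also $\hat E_j^J\ne0$. Hence $\theta_j=1$. So $\Delta_{\{j\}}=0$ for every $j$, and all the emission probabilities agree.

*Part 4: $k\ge2$ deletions.* Suppose first that $|B|=k$ and $B$ is not local. Then $B$ meets two nodes $u$ and $v$ that are not joined by a step. Comparing factors step by step gives

$$G_B\,G_{B\setminus(u\cup v)}=G_{B\setminus u}\,G_{B\setminus v}, \tag{6}$$

and the same identity holds in $\mathcal M'$. Merge the variables according to $B$. By induction, the three functions with smaller index sets agree in the two models, after weighting by $w$ and $w'$. They are nonzero because their constant terms are positive. So (6) gives $w\bar G_B=w'\bar G'_B$.

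Only local sets remain, and these have size at most four. The lemma shows that

$$\sum_{B\text{ local},\ |B|=k}P_B\otimes(w\bar G_B-w'\bar G'_B)$$

is constant. By (R2), each difference $w\bar G_B-w'\bar G'_B$ is constant. It has a spectator factor, so it is zero.

This completes the induction. Setting all variables to $1$ and summing over $B$ gives $w=w'$. □

### 2.4 Transition probabilities

We first describe a way to change the transitions without changing the alignment law.

A *spacer* is a right branch with at least one node and no base pair. It consists of unpaired columns between two bifurcations. We also count the single branch of a profile HMM as a spacer. Each step of a spacer owns one gap.

Consider a spacer with $m$ nodes. Write the self-loop probabilities of its steps as $r_0,\dots,r_m$. Define $\xi_h$ and $\eta_h$ by writing the entries that enter and leave the deletion state of $v_h$ as

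$$T^{(h-1)}_{*D}\propto\frac{1-\xi_hz}{1-r_{h-1}z},\qquad T^{(h)}_{D*}\propto\frac{1-\eta_hz}{1-r_hz}.$$

Since $(1-\xi z)/(1-rz)=1+(r-\xi)Z$, positivity of the transitions gives $\xi_h<r_{h-1}$ and $\eta_h<r_h$. We call the spacer **exchangeable** if

$$\xi_1=\dots=\xi_m=\xi,\qquad \eta_1=\dots=\eta_m=\eta,\qquad \xi\ne\eta,\qquad \eta<r_0,\qquad \xi<r_m. \tag{7}$$

Its *exchange* multiplies every entry $T_{*D}$ by

$$\phi(z)=\frac{(1-\xi)(1-\eta z)}{(1-\eta)(1-\xi z)}$$

and divides every entry $T_{D*}$ by $\phi(z)$.

The result is a valid model. By (7), each new step has the form $(a_{st}+\beta_{st}Z)$ with positive coefficients. The matrix $\beta$ still has rank one, because the product of the two off-diagonal residues is unchanged. Since $\phi(1)=1$, the rows still sum to one at $z=1$. Factoring $\beta_{st}=b_sc_t$ with $\sum_tc_t=1-r$ gives the new transition probabilities.

The exchange preserves every $\bar G_B$, because $\phi$ and $1/\phi$ cancel across each deleted run. A spacer with one node is a profile HMM with one match state, and in that case we recover the non-identifiability proved in [15, Theorem 2.2].

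For the converse we need a condition on the transitions. Let $U_{st}$ be the *numerator* of $T_{st}$, obtained by multiplying by $1-r_gz_g$ for each gap of the step. In an affine model it has degree exactly one in each of these variables. We call the transitions **nondegenerate** if:

- **(N1)** In every step that owns a gap, the ratios $a_{st}/(b_sc_t)$ are pairwise distinct.
- **(N2)** In every step that owns two gaps, $a_{st}\rho\ne\tilde b_sc_t$ for all $s,t$.
- **(N3)** If the root branch consists of a single pair, then $U^{(1)}_{D*}(z,1/r_n)$ is not a scalar multiple of $U^{(0)}_{**}(z,1/r_n)$.

These conditions hold almost everywhere. In an affine model, (N2) makes every nonconstant numerator irreducible, and (N1) makes those within a step pairwise nonproportional.

**Theorem 2.6.** *Let $\mathcal M$ be regular, with nondegenerate transitions and with $\sigma$ exchangeable spacers. Exactly $2^\sigma$ informative CMs have the same distribution as $\mathcal M$. They are obtained by exchanging any subset of these spacers.*

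*Proof.* We have constructed these $2^\sigma$ models. Conversely, let $\mathcal M'$ be informative with $p'=p$. By Theorem 2.5, the structures and emissions agree, and $\bar G'_B=\bar G_B$ for all $B$. Evaluating at infinity shows that $\mathcal M'$ is affine.

Evaluating at $1$ shows that the node states have the same joint law in both models. Along a branch they form a Markov chain with positive transition probabilities $T_{st}(1)$. So $T'_{st}(1)=T_{st}(1)$, and corresponding entries that are proportional must be equal. In particular, $T'_{**}=T_{**}$ in every step. The poles of these entries give $r'_g=r_g$.

The entries of a step determine its transitions. Indeed, (1) gives $a_{st}$, $b_sc_t$, $\tilde b_s\tilde c_t$ and $b_s\rho\tilde c_t$. The individual factors follow from $\sum_t\tilde c_t=1-\tilde r$ and $\rho+\sum_tc_t=1-r$, where $\rho=0$ if there is only one gap. It therefore suffices to compare numerators.

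Fix a branch with nodes $v_1,\dots,v_m$. For a state $s\ne *$ of $v_h$, put $X_h(s)=U^{(h-1)}_{*s}$ and $Y_h(s)=U^{(h)}_{s*}$. Choose $s$ at $v_h$ and the consensus state everywhere else. Then choose, in addition, a state $t\neq *$ at $v_{h+1}$. After merging and cancelling the common factors, these two choices give

$$X_h(s)\,Y_h(s)=X'_h(s)\,Y'_h(s), \tag{8}$$

$$X_h(s)\,U^{(h)}_{st}\,Y_{h+1}(t)=X'_h(s)\,U'^{(h)}_{st}\,Y'_{h+1}(t). \tag{9}$$

The two gaps of a step are separated by at least three columns, and a local set contains no three consecutive columns. So these mergings only rename the variables of each individual numerator.

Apply unique factorization to (8). One possibility is that $X'_h(s)=X_h(s)$ and $Y'_h(s)=Y_h(s)$, and we then call $s$ *fixed*. Otherwise

$$X'_h(s)\propto Y_h(s),\qquad Y'_h(s)\propto X_h(s),\qquad X_h(s)\not\propto Y_h(s),$$

and we call $s$ *swapped*. In that case steps $h-1$ and $h$ have the same nonempty set of variables after merging. If all states are fixed, then (9) shows that the models agree on the branch.

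Suppose that $s$ is swapped at $v_h$ and that $h<m$. Then $Y_h(s)$ divides the right side of (9). It is not proportional to $X_h(s)$, and by (N1) it is not proportional to $U^{(h)}_{st}$. Hence

$$Y_h(s)\propto Y_{h+1}(t), \tag{10}$$

and it divides the left side exactly once. If $t$ were fixed, it would divide the right side twice. So every state $t\ne*$ of $v_{h+1}$ is swapped. Symmetrically, if $h>1$, every state $t\ne*$ of $v_{h-1}$ is swapped, and

$$X_h(s)\propto X_{h-1}(t). \tag{11}$$

If $m\ge2$, it follows that all non-consensus states in the branch are swapped. A state that deletes just one column of a pair cannot be swapped, because the inner gap next to the other column is not merged. So the branch contains no pair. All its steps own the same positive number of gaps, which must be one. Hence it is a spacer.

If $m=1$, the two steps own equally many gaps. So the branch is either a spacer or a root branch consisting of one pair, with $s=D$. In the second case, (1) shows that the numerators of step $0$ of $\mathcal M'$ are all proportional at $z_n=1/r_n$. These numerators include $U^{(0)}_{**}$ and a nonzero multiple of $U^{(1)}_{D*}$, contradicting (N3).

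Thus the models can differ only on a spacer in which every deletion state is swapped. There (10) and (11) show that the $\xi_h$ have a common value $\xi$ and the $\eta_h$ have a common value $\eta\ne\xi$. Equation (9) shows that the entries $T_{DD}$ are unchanged. Positivity in $\mathcal M'$ gives $\eta<r_0$ and $\xi<r_m$. So the spacer is exchangeable, and $\mathcal M'$ carries its exchange. □

We say that the CMs with a given structure are *generically identifiable* if, for Lebesgue-almost every parameter value, no other parameter value gives the same distribution.

**Corollary 2.7.** *Let $|\Sigma|\ge4$ and $n\ge3$. The CMs with a given structure are generically identifiable if and only if no branch consists of a single unpaired column between two bifurcations.*

*Proof.* Such a branch is a spacer with $m=1$. For it, (7) holds on a nonempty open set, so generic identifiability fails.

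If there is no such branch, then (7) fails almost everywhere for every spacer. By Lemma 2.3, almost every model satisfies the hypotheses of Theorem 2.6. Any CM with the same structure and distribution has $P'\otimes G'=P\otimes G$ by Lemma 2.1, so it is informative. Theorem 2.6 now applies with $\sigma=0$. □

The obstruction can always be avoided. If every bifurcation is cut after its second-to-last outermost pair, then every right branch contains a pair. With this rule, every structure covered by Corollary 2.7 is generically identifiable.

### 2.5 Ensembles

An *ensemble* is a finite mixture $p=\sum_cw_cp_c$ of CMs with positive weights and a common background. The components may have different lengths and structures. Let $R_c$ be the set of self-loop probabilities of component $c$. We call the ensemble **separated** if the sets $R_c$ are pairwise disjoint. Self-loop probabilities within a component may coincide.

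**Theorem 2.8.** *Suppose a separated ensemble of regular CMs and a separated ensemble of informative CMs have the same distribution. Then there is a bijection between their components that preserves weights, structures, emission probabilities and alignment laws.*

*Proof.* The backgrounds agree, by the argument of Section 2.1. Let $\mathcal P_0=\mathbb R[y]$. For $0<r<1$, let $\mathcal P_r$ be the span of the functions $(1-ry)^{-d}$ with $d\ge1$. The sum of these spaces is direct.

By (3) and partial fractions, $F_k[p_c]$ splits uniquely into parts lying in the spaces

$$V_0^{\otimes k}\otimes\mathcal P_{\alpha_0}\otimes\dots\otimes\mathcal P_{\alpha_k},\qquad \alpha_i\in R_c\cup\{0\}.$$

Call $(\alpha_0,\dots,\alpha_k)$ the *type* of a part, and call the set of its nonzero coordinates its *pole set*. Because the ensemble is separated, a part of $F_k[p]$ with a nonempty pole set comes from only one component. Its pole set lies in the corresponding $R_c$.

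If component $c$ has $n$ columns, then $F_n[p_c]=P\otimes G$. The coefficient of $Z_0\cdots Z_n$ in $G$ is positive by (1). So the part of type $(r_0,\dots,r_n)$ is nonzero, and its pole set is all of $R_c$.

The sets $R_c$ are therefore exactly the maximal pole sets of nonzero parts of the series $F_k[p]$. They depend only on $p$, so we can match the components of the two ensembles so that $R_c=R'_c$.

Put $f=w_cp_c-w'_cp'_c$. All parts of $F_k[f]$ with nonempty pole sets cancel, so every $F_k[f]$ is a polynomial. Moreover, $F_k[f]=0$ when $k$ exceeds both numbers of columns. By (2), $f_\ell=0$ for all large $\ell$. Theorem 2.5 now applies to each matched pair of components. □

**Corollary 2.9.** *Let $|\Sigma|\ge4$. Fix any finite list of structures, each with at least three columns and no one-node spacer. Ensembles with these structures are generically identifiable, up to permuting the components.*

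*Proof.* Call a parameter value good if the ensemble is separated and its components are regular, nondegenerate and free of exchangeable spacers. The other values form a semialgebraic set of lower dimension. By Theorems 2.6 and 2.8, equivalent good values differ only by a permutation.

Each $p(x)$ is a polynomial in the parameters. By the Hilbert basis theorem, finitely many of these polynomials suffice to test equality of distributions. They define a polynomial map that is finite-to-one on the good set. The image of the bad set has lower dimension than the parameter space, and hence so does its preimage in the good set. □

An unlimited number of components is possible only because the self-loop probabilities vary. If they and the structure are fixed, the distributions span a finite-dimensional space, and sufficiently large mixtures are not identifiable.

### 2.6 Estimation from finite data

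These results yield consistent estimators.

**Corollary 2.10.** *There is an estimator with the following property. Given independent sequences from any separated ensemble of regular CMs, almost surely it eventually returns the correct number of components and the correct structures. Its weights, emissions and alignment laws converge to the true ones, up to the order of the components.*

*Proof.* Write the class as a countable union of compact parameter sets $K_1,K_2,\dots$, each with a fixed list of structures. Given $N$ sequences, choose the first $K_j$ containing a model within $N^{-1/4}$ of the empirical distribution in the supremum norm, and return such a model. If there is none, return an arbitrary model.

By the Dvoretzky–Kiefer–Wolfowitz inequality [7], almost surely the true distribution eventually passes this test. The distribution depends continuously on the parameters, by Scheffé's lemma. So any $K_j$ that does not contain a model with the true distribution is eventually rejected.

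The chosen index therefore stabilizes, and every limit point of the estimates has the true distribution. Theorem 2.8 completes the proof. □

For the structure of a single CM we can give an explicit bound. It uses only statistics of the length and of at most two letters at a time.

**Theorem 2.11.** *Fix $q$, $n$ and $\tau,\gamma,r_{\min},\delta\in(0,1)$. Consider the CMs with background $q$, at most $n$ columns, $|\kappa|\ge\tau$, and all self-loop probabilities at least $r_{\min}$. Require also that every $e_{ij}$ differ from the product of its marginals by at least $\gamma$ in some entry. Within this class, the number of columns and the structure can be recovered with probability at least $1-\delta$ from*

$$N\ \ge\ \frac{392}{\gamma^2\tau^2}\left(1+\frac1{r_{\min}}\right)^{12n+12}\log\frac{2|\Sigma|^2(7n+7)^3}{\delta}$$

*independent unaligned sequences.*

*Proof.* Use the entries of $p_\ell^J$ with $\ell\le7n+6$ and $|J|\le2$. There are at most $|\Sigma|^2(7n+7)^3$ of them, and each is the mean of a statistic with values in $[-1,1]$. Put

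$$\varepsilon=\frac{\gamma\tau}{7}\left(1+\frac1{r_{\min}}\right)^{-(6n+6)}.$$

By Hoeffding's inequality, with probability at least $1-\delta$ all the empirical means are accurate to within $\varepsilon/2$. Return the structure of any model in the class that fits them to within $\varepsilon/2$. It remains to show that two models whose means differ by at most $\varepsilon$ have the same structure.

Let the models have $m\ge m'$ columns. Let $Q(y)=\prod(y-1/r)$, with the product taken over the insertion states of both models. Its degree $d$ is at most $2n+2$, and the absolute values of its coefficients sum to at most $(1+1/r_{\min})^d$.

Let $J\subseteq[m]$ with $k=|J|\le2$. By (3) and the degree count in Lemma 2.1, the coefficient of $\prod_iy_i^{d+d_i(J)}$ in

$$Q(y_0)\cdots Q(y_k)\,F_k[p-p']$$

is $\kappa E^J-\kappa'E'^J$. The second summand is absent if $m'<m$. This coefficient involves only lengths up to $3d+m\le7n+6$. Its entries are therefore at most $\gamma\tau/7$ in absolute value.

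Taking $J=\emptyset$ gives $m=m'$ and $|\kappa-\kappa'|\le\gamma\tau/7$. It follows that the entries of $E^J-E'^J$ are at most $2\gamma/7$ in absolute value. So the covariance matrices $E^{\{i,j\}}-E^{\{i\}}\otimes E^{\{j\}}$ of the two models differ entrywise by at most $6\gamma/7$. Such a matrix has an entry of magnitude at least $\gamma$ if $(i,j)$ is a pair, and is zero otherwise. Hence the structures agree. □

Like the bound in [15] for profile HMMs without deletions, this bound is exponential in $n$. We do not claim that either estimator is computationally efficient.

## 3 CONCLUSION

Under explicit conditions, the distribution of unaligned sequences determines both the consensus structure of a CM and its alignment law. The same holds for an unlabeled pool of arbitrarily many families with separated self-loop probabilities. The non-identifiability found in [15] does occur inside CMs. For regular models with nondegenerate transitions, however, it is confined to spacers, and it affects only how inserted letters are divided among the gaps around deleted columns.

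Several questions are not settled here. We have not classified the equivalent models when gap costs are linear or when (R1) or (R2) fails. We have not treated ensembles whose components share self-loop probabilities, local alignment, or sequences related by a phylogeny. It would also be useful to know which natural classes of CMs allow the structure to be recovered from polynomially many unaligned sequences.
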